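\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\hat{\widehat}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Balancing Lagged Outcomes Across Time\\ in Switchback Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Switchback experiments are often run on a few very unequal units, and then no assignment balances lagged outcomes within a period. We ask whether the imbalance can be cancelled across periods instead. The obstacle is that lagged outcomes respond to earlier assignments, so that feeding them to a standard online balancing rule creates bias. We construct a design that avoids this. When carryover has a known finite order and finitely many lags are balanced, the unadjusted estimator is exactly unbiased for any number of units, including one. When the per-period imbalance also obeys a known bound, its variance is at most $1+\epsilon$ times that of any fixed linear adjustment under ordinary randomization, plus a ridge term. For fixed $\epsilon$, lags and dimension, this term is of order $\log T/T^2$ over $T$ periods. The design rests on a new result in online discrepancy. If vectors of norm at most one may depend arbitrarily on the last $L$ signs, their signed sums can be kept of order $\sqrt L$ in every coordinate, up to logarithmic factors and with high probability. This order is optimal already in two dimensions.
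\end{abstract}

\section{Introduction}

A platform that tests a policy by switching it on and off in several regions sees each period's outcomes before it assigns the next period. Those outcomes are usually its best predictors of what will happen next. \citet{zeng} exploit this in their Sequentially-Rerandomized Switchback Experiments (SRSB), which redraw each assignment until the treated and control groups have similar lagged outcomes. Given the past, every unit is still treated with probability one half, and this keeps the difference in means unbiased.

Their variance reduction formula is an approximation for many units. Two of the settings that motivate their work are, however, markets with few regions and markets with one dominant region. There a period may have no well-balanced assignment at all. With two units, SRSB is complete randomization. With one dominant unit, the arm that receives it is always the larger one.

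The final estimator is an average over periods, so it would be enough for the imbalances to cancel. This suggests a question: \emph{can lagged outcomes be balanced across time without biasing the estimator?} Cancellation requires assignments that lean against the accumulated imbalance, so the conditional probability of one half must be given up. Moreover, the variables being balanced are themselves affected by the assignments. In the language of online vector balancing they are chosen by an adaptive adversary, and an unrestricted adaptive adversary forces an imbalance of order $\sqrt T$, as large as under coin flips \citep{spencer}.

We answer the question affirmatively under finite carryover. The relevant adversary then remembers only the last $L$ assignments, where $L$ is the carryover order plus the number of lags. Our results are as follows.
\begin{enumerate}
\item Against every such adversary, with vectors in the unit ball of $\R^d$, a linear-time rule keeps each coordinate of the imbalance at $O(\sqrt L\log^{3/2}(dT))$ with high probability (Theorem~\ref{thm:free}). Order $\sqrt L$ is unavoidable (Theorem~\ref{thm:lower}). The standard self-balancing walk fails already at $L=1$ (Proposition~\ref{prop:als}).
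\item With a tuning that depends on $d$, the same rule makes every $L+1$ consecutive assignment signs \emph{exactly} uniform and satisfies a ridge regression bound (Theorem~\ref{thm:exact}).
\item The resulting switchback design is exactly unbiased. Under a boundedness condition, its variance is nearly as small as that of the best linear adjustment for the lagged outcomes, although no regression is fitted (Theorem~\ref{thm:design}). Under boundedness and nondegeneracy conditions, it admits asymptotically valid Wald intervals (Theorem~\ref{thm:wald}).
\end{enumerate}

Our work connects two literatures. The first is online discrepancy, surveyed by \citet{bn}. For an \emph{oblivious} adversary, whose vectors ignore the signs, \citet{als} obtain discrepancy $O(\log(dT))$ with the self-balancing walk, and \citet{krr} obtain the optimal $O(\sqrt{\log T})$. Recent advances also rely on obliviousness \citep[Remark~2.8]{at}. \citet{hrs} allow adaptivity, but require each vector to be drawn from a smooth distribution. Our vectors can be deterministic functions of the signs. Adversaries with bounded memory, and the device of grouping rounds to handle them, are familiar in online learning \citep{adt}. We know of no earlier discrepancy bound below $\sqrt T$ for them, even with $L=1$.

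The second literature concerns balanced designs. Sequential balancing goes back to \citet{efron} and \citet{ps}. \citet{gsw} prove a ridge regression bound for an offline design, and our variance bound is modelled on theirs. For switchbacks, \citet{bsz} optimize the timing of randomization in advance, and \citet{ni} rerandomize an entire treatment path using covariates known before the experiment.

Closest to this paper are \citet{zeng} and \citet{arbour}. The former balance treatment-dependent variables, but only within a period. The latter turn the self-balancing walk into an online design with a ridge bound, but assume oblivious covariates and no carryover, and their bound multiplies the residual variance by a logarithm. We allow treatment-dependent variables and carryover, and the multiplier is $1+\epsilon$. We borrow linear feedback from \citet{als}. Our treatment of an overly large state adapts a device of \citet{dm}, who replace an infeasible step by its intended mean.

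Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:walk} presents the balancing rule, and Section~\ref{sec:design} applies it to experiments. Proofs are in the appendix.

\section{Setup \& Assumptions}\label{sec:setup}

\subsection{The Experiment}

There are $N\ge1$ units and $T\ge2$ periods, with treatments $W_{i,t}\in\{0,1\}$ and signs $Z_{i,t}=2W_{i,t}-1$. Potential outcomes and covariates are fixed. Balancing variables $H_{i,t}\in\R^d$ are observed before period $t$ is assigned. The integers $m\ge0$ and $\ell\ge1$ below are known.

\begin{assumption}[Finite carryover]\label{as:carry}
The outcome $Y_{i,t}$ depends on the assignments only through $W_{i,t-m},\dots,W_{i,t}$.
\end{assumption}

\begin{assumption}[Finitely many lags]\label{as:lag}
The vector $H_{i,t}$ is a function of the covariates and of the outcomes and treatments in periods $t-\ell,\dots,t-1$.
\end{assumption}

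Time indices below $1$ are omitted throughout. Put $L=\ell+m\le T$ and $n=T-m$. For $t>m$, let $\tau_t=N^{-1}\sum_i\{Y_{i,t}(\mathbf 1)-Y_{i,t}(\mathbf 0)\}$ and
\[
\hat\tau_t=\frac{2^{m+1}}N\sum_{i=1}^N\bigl\{I(W_{i,t-m:t}=\mathbf 1)-I(W_{i,t-m:t}=\mathbf 0)\bigr\}Y_{i,t}.
\]
We estimate $\bar\tau=n^{-1}\sum_{t>m}\tau_t$ by $\hat\tau=n^{-1}\sum_{t>m}\hat\tau_t$. For $m=0$ and $m=1$ these are the two estimators of \citet{zeng}. The per-period and overall imbalances are
\[
\hat\theta_t=\frac2N\sum_{i=1}^NZ_{i,t}H_{i,t},\qquad \hat\theta=\frac1n\sum_{t=1}^T\hat\theta_t .
\]

SRSB makes each $\hat\theta_t$ small. To see the limits of this approach, let $m=0$ and $\mu_{i,t}=\{Y_{i,t}(1)+Y_{i,t}(0)\}/2$, so that $\hat\tau_t-\tau_t=(2/N)\sum_iZ_{i,t}\mu_{i,t}$. Consider any design that treats $N/2$ units per period, each with conditional probability one half. Its errors are martingale differences, and hence
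\begin{equation}\label{eq:floor}
\Var(\hat\tau)\ge\frac4{N^2T^2}\sum_{t=1}^T\ \min_{z\in\{\pm1\}^N:\,\sum_i z_i=0}\Bigl(\sum_iz_i\mu_{i,t}\Bigr)^2 .
\end{equation}
For $N=2$ the right side is the variance under complete randomization. If $|\mu_{1,t}|\ge D+\sum_{i>1}|\mu_{i,t}|$ for some $D>0$ and all $t$, it is at least $4D^2/(N^2T)$, however predictable the outcomes are.

\subsection{Inputs with Bounded Memory}

Our design reduces to the following problem. At time $t$ a vector $v_t\in\R^d$ with Euclidean norm $\|v_t\|\le1$ is revealed, and we then choose $s_t\in\{\pm1\}$. We wish to keep $S_t=\sum_{k\le t}s_kv_k$ small.

\begin{definition}
A scalar or vector sequence has \emph{memory $L$} if its $t$-th term is a fixed function of $s_{t-L},\dots,s_{t-1}$. Here $1\le L\le T$.
\end{definition}

These functions may change arbitrarily with $t$. They are unknown, and only their realized values are seen. We write $\PP_0$ and $\E_0$ for probability and expectation under independent fair signs.

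The self-balancing walk of \citet{als}, with parameter $c\ge1$, draws $s_t$ with conditional mean $-\ip{S_{t-1}}{v_t}/c$. It declares failure if this number leaves $[-1,1]$ or if $\|S_{t-1}\|_\infty>c$. A memory of one period is enough to bias it, since $v_1=1$ and $v_2=s_1$ give $\E s_2=-1/c$. It is also enough to destroy balance.

\begin{proposition}\label{prop:als}
Let $v_t=\frac12(1,\,s_{t-1}/(8c))^\top$, with $s_0=0$. If $1\le c=o(T^{1/3})$, the self-balancing walk fails by time $T$ with probability tending to one.
\end{proposition}

\section{Balancing Across Time}\label{sec:walk}

\subsection{The Buffered Walk}

Divide time into $J=\lceil T/L\rceil$ consecutive segments $I_1,\dots,I_J$ of length $L$, the last possibly shorter. Algorithm~\ref{alg} keeps a state $w_j$ that normally equals the imbalance after segment $j$. It combines three ideas.

First, only randomly chosen segments correct the imbalance, and each is preceded by a \emph{buffer} segment of fair coins. The correction uses the state from before the buffer. At the start of a correcting segment, the input therefore remembers nothing about the state being corrected.

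Second, the input can learn about the state \emph{during} the correcting segment. We neutralize this by making the joint density of the segment linear in the state $w$. The density is $1-\ip wU/c$, where $U$ is the signed sum over the segment. Since $U$ is a martingale under fair coins, this law can be sampled one sign at a time. If $\E w=0$, it averages to the uniform law.

Third, the density must remain positive, and simply clipping $w$ would spoil $\E w=0$. When the state is large, we instead subtract an importance-weighted copy of $U$. This term has mean zero and turns the update into a contraction.

\begin{algorithm}[t]
\caption{Buffered walk}\label{alg}
\KwIn{Memory $L$ and parameters $R\ge1$, $c>0$, $B\in(0,\infty]$.}
Set $w_{-1}=w_0=0$ and draw independent fair bits $\varepsilon_0,\dots,\varepsilon_J\in\{0,1\}$\;
\For{$j=1,\dots,J$}{
$\xi_j\gets\varepsilon_j(1-\varepsilon_{j-1})$, \ $r_j\gets w_{j-1-\xi_j}$, \ $U\gets0$, \ $\rho\gets1$\;
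\For{$t\in I_j$}{
\textbf{Observe} $v_t$. Set $u_t\gets v_t\,I(\|U\|\le R-1)$ and $a_t\gets\xi_j\ip{r_j}{u_t}/c$\;
\textbf{Cap:} if $|\rho-1|+|a_t|>1/2$, set $a_t\gets0$\;
\textbf{Draw} $s_t=\pm1$ with probabilities $(\rho\mp a_t)/(2\rho)$\;
$\rho\gets\rho-s_ta_t$, \ $U\gets U+s_tu_t$\;
}
$U_j\gets U$, \ $\rho_j\gets\rho$\;
\textbf{Update:} $\Delta_j\gets U_j-I(\|r_j\|>B)\,U_j/\rho_j$ and $w_j\gets w_{j-1}+\Delta_j$\;
}
\end{algorithm}

The algorithm takes $O(d)$ operations per period. For a failure probability $\delta\in(0,1/2]$, we set
\begin{equation}\label{eq:R}
\Lambda=\log(T/\delta),\qquad R=\min\{L,\,4\sqrt{L\Lambda}\}.
\end{equation}
Below, $C_0,C_1,C_2$ are sufficiently large absolute constants.

\subsection{Guarantees}

\begin{theorem}\label{thm:exact}
Let $0<\kappa\le1/10$ and $\delta=\kappa/T^2$. Run Algorithm~\ref{alg} with \eqref{eq:R} and
\[
c=C_0R^2(d+\Lambda)/\kappa^2,\qquad B=\kappa c/(2R).
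\]
For every input with memory $L$ and $\|v_t\|\le1$, the following hold.
\begin{enumerate}
\item[(a)] Every $L+1$ consecutive signs are exactly independent and fair.
\item[(b)] With probability at least $1-\delta$, \ $\max_t\|S_t\|\le C_0R(d+\Lambda)/\kappa$.
\item[(c)] For every real sequence $(g_t)$ with memory $L$ and every $\beta\in\R^d$,
\[
\E\Bigl(\sum_{t=1}^Ts_tg_t\Bigr)^2\le(1+7\kappa)\sum_{t=1}^T\E_0(g_t-\beta^\top v_t)^2+7c\|\beta\|^2 .
\]
\end{enumerate}
Part (a) remains true for any $R\ge1$ and $c\ge4R^2/\kappa$, with $B=\kappa c/(2R)$.
\end{theorem}

The algorithm never sees $g_t$, which will carry the unknown potential outcomes. At $\beta=0$, part (c) says that balancing inflates the variance of any such sum by a factor of at most $1+7\kappa$.

The dependence on $d$ disappears if we accept a small departure from exact uniformity.

\begin{theorem}\label{thm:free}
Let $0<\delta\le1/2$. Run Algorithm~\ref{alg} with \eqref{eq:R}, $c=C_1R^2\Lambda$ and $B=\infty$. For every input with memory $L$ and $\|v_t\|\le1$, and every unit vector $\beta$,
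\[
\PP\Bigl(\max_t|\beta^\top S_t|>C_2R\Lambda\Bigr)\le\delta .
\]
The law of any $L+1$ consecutive signs is within $\delta$ of uniform in total variation.
\end{theorem}

Using $\delta/d$ in place of $\delta$ gives, with probability at least $1-\delta$,
\[
\max_t\|S_t\|_\infty=O\Bigl(\min\bigl\{L\log(dT/\delta),\ \sqrt L\log^{3/2}(dT/\delta)\bigr\}\Bigr).
\]
For fixed $L$, this is the bound that \citet{als} prove for oblivious inputs. The next result shows that the dependence on $L$ is right.

\begin{theorem}\label{thm:lower}
Let $d=2$ and consider any randomized online rule. Some input of unit vectors with memory $L$ forces $\|S_L\|=\sqrt L$. If $T\ge k(5k)^{2k}L$ for an integer $k\ge1$, some such input forces
\[
\PP\Bigl(\max_t\|S_t\|>\tfrac12\sqrt{kL}\Bigr)\ge1-e^{-1}.
\]
\end{theorem}

Thus, for $d\ge2$, the optimal discrepancy is $\sqrt L$ up to factors logarithmic in $dT$. This holds over the whole range from $L=1$ to the fully adaptive case $L=T$.

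\section{Cumulatively Balanced Switchbacks}\label{sec:design}

\subsection{The Design}

Start from a \emph{base design}: a random sequence $A_1,\dots,A_T\in\{\pm1\}^N$, drawn without using outcomes, whose law is unchanged when any single $A_t$ is negated. Examples are Bernoulli randomization, complete randomization, and complete randomization blocked on the previous treatment.

In period $t$ we implement either $A_t$ or its complement. Fix a scale $h>0$. Compute the candidate's imbalance $\theta_t^*=(2/N)\sum_iA_{i,t}H_{i,t}$, and pass
\[
v_t=\theta^*_t/\max\{h,\|\theta_t^*\|\}
\]
to Algorithm~\ref{alg}, tuned as in Theorem~\ref{thm:exact} with $L=\ell+m$. Then set $Z_{i,t}=s_tA_{i,t}$. Complementing preserves equal arm sizes, and also the ``stay'' groups of size $N/4$ in a blocked design.

\subsection{Estimation and Inference}

\begin{theorem}\label{thm:design}
Under Assumptions~\ref{as:carry}--\ref{as:lag}, this design satisfies $\E\hat\tau=\bar\tau$ for all $N$, $T$ and potential outcomes. If also $\|\hat\theta_t\|\le h$ for all $t$ and all assignments in the support of the base design, then
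\begin{equation}\label{eq:oracle}
\Var(\hat\tau)\le\min_{\beta\in\R^d}\Bigl\{(1+7\kappa)\Var_{\rm base}\bigl(\hat\tau-\beta^\top\hat\theta\bigr)+\frac{7ch^2\|\beta\|^2}{n^2}\Bigr\},
\end{equation}
where $\Var_{\rm base}$ is the variance when the base design itself is run.
\end{theorem}

The benchmark in \eqref{eq:oracle} may choose $\beta$ with knowledge of all potential outcomes. For fixed $L$ and $d$, we have $c=O(\kappa^{-2}\log(T/\kappa))$. With bounded outcomes, fixed $h$ and $\kappa=T^{-1/3}$, the variance exceeds that of any adjustment with bounded coefficients by at most $O(T^{-4/3}\log T)$.

For example, take two units that follow an autoregressive model of the kind simulated by \citet{zeng}:
\[
Y_{i,t}(0)=0.8\,Y_{i,t-1}(0)+X_{i,t}+\epsilon_{i,t},\qquad Y_{i,t}(1)=Y_{i,t}(0)+0.5 .
\]
Let the $X_{i,t}$ and $\epsilon_{i,t}$ be independent centered normals with variances $1$ and $0.25$. SRSB gains nothing over complete randomization, by \eqref{eq:floor}. Use complete randomization as our base design, with $H_{i,t}=(X_{i,t},Y_{i,t-1},W_{i,t-1})$, $h=\log T$ and $\kappa=T^{-1/3}$. The coefficient $\beta=(1,0.8,-0.4)$ leaves only the noise $\epsilon_{i,t}$. By \eqref{eq:oracle} and the ergodic theorem, for almost every realization of the model our variance is asymptotically at most $0.25(1-0.8^2)/1.25=0.072$ times that of SRSB.

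A sharp null can be tested exactly by rerunning the design on imputed outcomes. For intervals about $\bar\tau$, divide $\{m+1,\dots,T\}$ into consecutive batches $\mathcal T_k$ of length $b=\lceil T^{1/4}\rceil$, the last possibly shorter. Fix a nonempty compact set $\mathcal K\subset\R^d$ and define
\[
\hat V=\min_{a\in\R,\ \beta\in\mathcal K}\ \sum_k\Bigl\{\sum_{t\in\mathcal T_k}(\hat\tau_t-a-\beta^\top\hat\theta_t)\Bigr\}^2 .
\]
We condition on the base draw, and put $V(\beta)=n^2\E_0(\hat\tau-\bar\tau-\beta^\top\hat\theta)^2$ and $V_*=\min_{\beta\in\mathcal K}V(\beta)$.

\begin{theorem}\label{thm:wald}
Let $T\to\infty$ with $m,\ell,d,h$ fixed and $\kappa=T^{-1/3}$. Suppose that Assumptions~\ref{as:carry}--\ref{as:lag} hold, the potential outcomes are uniformly bounded, $\|\hat\theta_t\|\le h$ always, and $\liminf V_*/T>0$. Then $\hat V\ge V_*-o_P(T)$ and, with $z_{1-\alpha/2}$ the standard normal quantile,
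\[
\liminf_{T\to\infty}\PP\Bigl(|\hat\tau-\bar\tau|\le z_{1-\alpha/2}\hat V^{1/2}/n\Bigr)\ge1-\alpha .
\]
If $\tau_t$ does not vary with $t$, then $\hat V=V_*+o_P(T)$.
\end{theorem}

The condition on $V_*$ is intended for experiments with a fixed number of units. Concentration of the conditional variance, which \citet{zeng} assume for SRSB, is proved here.

\section{Discussion}

Lagged outcomes can be balanced without treating every unit with conditional probability one half. It is enough for short windows of assignments to have the right unconditional law, and this is compatible with cancelling the imbalance over the long run.

The design complements SRSB. Our benchmark uses one coefficient vector for all periods, whereas SRSB with many units benefits from a different one in each period. Our guarantees are aimed at long experiments with few or unequal units. The constants are not optimized and we report no simulations, although unbiasedness holds for every $c\ge4R^2/\kappa$.

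Several questions remain. A logarithmic gap separates Theorems~\ref{thm:free} and~\ref{thm:lower}; in particular, we do not recover the $\sqrt{\log T}$ rate of \citet{krr} for fixed $L$. We also do not know whether exact uniformity is compatible with a dimension-free bound. Finally, carryover that decays without vanishing would call for a trade-off between bias and buffer length.

\appendix

\section{Preliminary Lemmas}

We use two inequalities for martingales started at zero. A real martingale with increments bounded by $a$ and predictable variance at most $\sigma^2$ exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2\sigma^2+2ax/3)\}$ \citep{freedman}. A martingale in $\R^d$ with $L$ increments of norm at most one ever reaches norm $x$ with probability at most $2\exp\{-x^2/(2L)\}$ \citep[Theorem~3.5]{pinelis}. We also use that a set in the unit ball of $\R^d$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^d$.

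Let $z_j=(s_t)_{t\in I_j}$ and $\G_j=\sigma(\varepsilon_0,\dots,\varepsilon_j,z_1,\dots,z_j)$. By convention $\G_{-1}$ is trivial, $z_0$ is empty and $\rho_0=1$. Call a function of $(z_{j-1},z_j)$ \emph{centered} if its average over $z_j$ vanishes for every $z_{j-1}$. The following facts hold for every tuning.

\begin{enumerate}
\item[(F1)] $U_j$ is a fixed centered function of $(z_{j-1},z_j)$, because $u_t$ depends only on $z_{j-1}$ and the earlier signs of $I_j$. The cap keeps $\rho_j\in[1/2,3/2]$. Hence $\Delta_j$ is $U_j$ times a scalar in $[-1,1]$, and $\|\Delta_j\|\le\|U_j\|\le\min\{R,|I_j|\}$.
\item[(F2)] Given $(\G_{j-1},\varepsilon_j)$, the segment $z_j$ has density $\rho_j$ with respect to the uniform law, since the sampling probabilities telescope. Therefore $U_j/\rho_j$ and $\Delta_j-U_j$ have conditional mean zero. If $\xi_j=0$, then $\rho_j=1$.
\item[(F3)] $\xi_j$ is independent of $\G_{j-2}$ and has mean $1/4$. If $\xi_j=1$, then $\rho_{j-1}=1$. Thus, given $\G_{j-2}$ and $\xi_j=1$, the buffer $z_{j-1}$ is uniform. Given $(\G_{j-2},\varepsilon_{j-1},\varepsilon_j)$, the pair $(z_{j-1},z_j)$ has density $\rho_{j-1}\rho_j$, in which at least one factor equals one.
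\end{enumerate}

Under \eqref{eq:R}, truncation is rare:
\begin{equation}\label{eq:trunc}
\PP(u_t\ne v_t\text{ for some }t)\le\delta/4 .
\end{equation}
Indeed, it is impossible if $R=L$. Otherwise $R-1\ge3\sqrt{L\Lambda}$, and (F2) with Pinelis's inequality bounds the probability by $3Te^{-9\Lambda/2}\le\delta/4$.

Put $\gamma=1/(4c)$ and $\Gamma_j=\E_0U_jU_j^\top$. Fix $k\le J$, $\beta\in\R^d$ and a real sequence $g$ with memory $L$. Let $M_j=\sum_{t\in I_j}s_tg_t$, which is centered. Working backwards from $j=k$, define
\begin{equation}\label{eq:back}
\phi_j=\beta-\gamma\sum_{i=j+2}^kq_i,\qquad F_j=M_j+\phi_j^\top U_j,\qquad q_j=\E_0[F_jU_j].
\end{equation}
The first formula also defines $\phi_0$ and $\phi_{-1}$. All $\phi_j$ and $q_j$ are deterministic. Set
\[
x_j=\E_0F_j^2,\qquad y_j=\phi_j^\top\Gamma_j\phi_j,\qquad \tilde F_j=M_j+\phi_j^\top\Delta_j,\qquad \zeta_j=\tilde F_j-\E[\tilde F_j\mid\G_{j-2}].
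\]
Since $w_{j-2}=\sum_{i\le j-2}\Delta_i$, collecting the coefficient of each $\Delta_i$ gives
\begin{equation}\label{eq:parts}
\sum_{j\le k}\bigl(\tilde F_j+\gamma q_j^\top w_{j-2}\bigr)=\sum_{j\le k}M_j+\beta^\top w_k .
\end{equation}

\begin{lemma}\label{lem:energy}
For $1\le i\le k$,
\[
4c\|\phi_{i-2}\|^2+\sum_{j=i}^k\bigl\{(1-3\gamma R^2)x_j+y_j\bigr\}\le4c\|\beta\|^2+\sum_{j=i}^k\E_0M_j^2 .
\]
\end{lemma}

\begin{proof}
Put $q_{k+1}=0$. Then $\phi_{j-2}=\phi_{j-1}-\gamma q_j$ and $\phi_{j-1}=\phi_j-\gamma q_{j+1}$, so
\[
\|\phi_{j-2}\|^2=\|\phi_{j-1}\|^2-2\gamma\phi_j^\top q_j+\gamma^2\bigl(\|q_j\|^2+2q_{j+1}^\top q_j\bigr).
\]
Expanding $M_j^2=(F_j-\phi_j^\top U_j)^2$ gives $2\phi_j^\top q_j=x_j+y_j-\E_0M_j^2$. By Cauchy--Schwarz, $\|q_j\|^2\le R^2x_j$, so the $\gamma^2$ terms for $j=i,\dots,k$ sum to at most $3\gamma^2R^2\sum_{j=i}^kx_j$. Sum over $j$, use $\phi_{k-1}=\beta$, and divide by $\gamma$.
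\end{proof}

\begin{lemma}\label{lem:tail}
Suppose $c\ge R^2$, $g=0$ and $\|\beta\|=1$. Then $\|\phi_j\|\le1$ for all $j$, and
\[
\PP\Bigl(\Bigl|\sum_{j\le k}\zeta_j\Bigr|>x\Bigr)\le4e^{-x^2/(64c)},\qquad 0\le x\le6c/R .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:energy} gives $\|\phi_j\|\le1$ and $\sum y_j\le4c$. By (F1) and (F3), $|\zeta_j|\le2R$ and $\E[\zeta_j^2\mid\G_{j-2}]\le3y_j/2$. The odd and the even terms therefore form two martingales, each with predictable variance at most $6c$. Freedman's inequality at level $x/2$ gives the bound $4\exp\{-x^2/(48c+8Rx/3)\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}

Steps 1 and 2 use only $c\ge4R^2/\kappa$ and $B=\kappa c/(2R)$, which imply $B\ge2R$.

\medskip\noindent\textbf{Step 1: the density is always linear.}
We show by induction that $\|w_j\|\le B+2R$ and
\begin{equation}\label{eq:lin}
\rho_j=1-\xi_j\ip{w_{j-2}}{U_j}/c\ \in[1-\kappa,1+\kappa].
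\end{equation}
By the induction hypothesis, $\|r_j\|\le2B$. As long as the cap has not acted in segment $j$,
\[
|\rho-1|+|a_t|=\xi_j\max_\pm|\ip{r_j}{U\pm u_t}|/c\le2BR/c=\kappa .
\]
So the cap never acts, and \eqref{eq:lin} holds.

If $\|r_j\|\le B$, then $\|w_j\|\le B+2R$ by (F1). If $\|r_j\|>B$ and $\xi_j=0$, then $w_j=w_{j-1}$. If $\|r_j\|>B$ and $\xi_j=1$, then $\xi_{j-1}=0$ and $r_{j-1}=w_{j-2}=r_j$, so $\Delta_{j-1}=0$. In that case
\[
w_j=w_{j-2}-\frac{U_jU_j^\top}{c\rho_j}\,w_{j-2}.
\]
Since $\|U_j\|^2/(c\rho_j)\le2$, we get $\|w_j\|\le\|w_{j-2}\|$.

\medskip\noindent\textbf{Step 2: exact uniformity.}
By (F2), (F3) and \eqref{eq:lin}, every centered $f=f(z_{j-1},z_j)$ satisfies
\begin{equation}\label{eq:drift}
\E[f\mid\G_{j-2}]=-\gamma\,\E_0[fU_j^\top]\,w_{j-2}.
\end{equation}
With (F2), this gives $\E w_j=\E w_{j-1}-\gamma\Gamma_j\E w_{j-2}$. Hence $\E w_j=0$ for all $j$.

By (F3), $\rho_{j-1}\rho_j=\rho_{j-1}+\rho_j-1$. For $j\ge2$, the unconditional density of $(z_{j-1},z_j)$ at a point $(z,z')$ is thus
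\begin{equation}\label{eq:dens}
1-\frac1c\,\E\bigl[\xi_{j-1}\ip{w_{j-3}}{U_{j-1}(z_{j-2},z)}\bigr]-\frac1c\,\E\bigl[\xi_j\ip{w_{j-2}}{U_j(z,z')}\bigr].
\end{equation}
The last expectation vanishes because $\xi_j$ is independent of $w_{j-2}$. Given $\xi_{j-1}=1$, the vector $w_{j-3}$ has mean zero and is independent of $z_{j-2}$, so the first vanishes too. Also $\rho_1=1$. Any two adjacent segments are therefore uniform, which proves (a).

\medskip\noindent\textbf{Step 3: balance.}
By (F2) and \eqref{eq:drift}, $\E[\tilde F_j\mid\G_{j-2}]=-\gamma q_j^\top w_{j-2}$. Hence \eqref{eq:parts} becomes
\begin{equation}\label{eq:rep}
\sum_{j\le k}M_j+\beta^\top w_k=\sum_{j\le k}\zeta_j .
\end{equation}
Apply Lemma~\ref{lem:tail} with $x=B/4$, for every $k$ and every $\beta$ in a $1/2$-net of the unit sphere. As $B-R\ge B/2$,
\[
p:=\PP\Bigl(\max_j\|w_j\|>B-R\Bigr)\le4T\,5^d\exp\Bigl(-\frac{\kappa^2c}{4096R^2}\Bigr)\le\frac\delta4
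\]
for large $C_0$. Outside this event and the event in \eqref{eq:trunc}, each $w_j$ equals $S_t$ at the end of segment $j$. Within a segment the sum moves by at most $R$, so $\max_t\|S_t\|\le B$. This proves (b). Since $\|S_T-w_J\|\le2T$ always, it also gives
\begin{equation}\label{eq:gap}
\E\|S_T-w_J\|^2\le4T^2\delta=4\kappa .
\end{equation}

\medskip\noindent\textbf{Step 4: variance.}
Use \eqref{eq:back} with $k=J$ and with $g_t-\beta^\top v_t$ in place of $g_t$. Then $V:=\sum_j\E_0M_j^2=\sum_t\E_0(g_t-\beta^\top v_t)^2$, and \eqref{eq:rep} gives
\begin{equation}\label{eq:split}
\sum_ts_tg_t=\sum_j\zeta_j+\beta^\top(S_T-w_J).
\end{equation}
By Step 2, $\E F_j^2=x_j$. The difference $\tilde F_j-F_j$ vanishes unless $\|w_{j-2}\|>B-R$, an event in $\G_{j-2}$. So (F3) and \eqref{eq:lin} give
\begin{equation}\label{eq:guard}
\E(\tilde F_j-F_j)^2\le\frac{1+\kappa}{(1-\kappa)^2}\,p\,y_j\le2py_j .
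\end{equation}
We will twice use $(a+a')^2\le(1+\kappa)a^2+(1+1/\kappa)a'^2$. Since $p\le\kappa/16$, it yields $\E\zeta_j^2\le\E\tilde F_j^2\le(1+\kappa)(x_j+y_j/8)$.

Let $\nu_j=\E[F_j\mid\G_{j-1}]=\E[\tilde F_j\mid\G_{j-1}]$. As $F_j$ is centered, $|\nu_j|\le\kappa\,\E_0[|F_j|\mid z_{j-1}]$. As $z_{j-1}$ is uniform,
\begin{equation}\label{eq:nu}
\E\nu_j^2\le\kappa^2x_j .
\end{equation}
Now $\E[\zeta_j\mid\G_{j-1}]=\nu_j-\E[\nu_j\mid\G_{j-2}]$, and so $2|\E\zeta_{j-1}\zeta_j|\le\kappa(\E\zeta_{j-1}^2+x_j)$. Terms at distance two or more are uncorrelated. Therefore
\[
\E\Bigl(\sum_j\zeta_j\Bigr)^2\le\{(1+\kappa)^2+\kappa\}\sum_jx_j+\sum_jy_j\le(1+5\kappa)(V+4c\|\beta\|^2).
\]
The last step uses Lemma~\ref{lem:energy}, $3\gamma R^2\le\kappa$, and $(1+\kappa)^2+\kappa\le(1+5\kappa)(1-\kappa)$. By \eqref{eq:gap} and \eqref{eq:split},
\[
\E\Bigl(\sum_ts_tg_t\Bigr)^2\le(1+\kappa)(1+5\kappa)(V+4c\|\beta\|^2)+4(1+\kappa)\|\beta\|^2 .
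\]
Since $\kappa\le1/10$ and $c\ge40$, this implies (c). \qed

\section{Proof of Theorem \ref{thm:free}}

Here $\Delta_j=U_j$, but the cap may act. We take $C_1$ large enough that $c\ge4R^2$. For a fixed vector $w$, let $\pi_j(w,a)$ be the $\PP_0$-probability that $\max_\pm|\ip w{U\pm u_t}|>a$ at some step $t\in I_j$, where $U$ is the partial sum before that step. The vectors $U\pm u_t$ are fixed functions of $(z_{j-1},z_j)$ with norm at most $R$.

\medskip\noindent\textbf{Step 1: separating the effect of the cap.}
The density $\rho_j$ equals the linear expression in \eqref{eq:lin} outside the event that defines $\pi_j(w_{j-2},c/2)$. The two always differ by at most $1/2+TR/c\le T$. By (F2) and (F3),
\[
\E[U_j\mid\G_{j-2}]=-\gamma\Gamma_jw_{j-2}+e_j,\qquad\|e_j\|\le T^2\pi_j(w_{j-2},c/2).
\]
Take $g=0$ in \eqref{eq:back}. Then $q_j=\Gamma_j\phi_j$, and \eqref{eq:parts} reads $\beta^\top w_k=\sum_{j\le k}\zeta_j+\sum_{j\le k}\phi_j^\top e_j$. Both sums are linear in $\beta$, so they define a decomposition $w_k=w_k'+w_k''$. Set both parts to zero for $k\le0$. The vector $w_k'$ has mean zero and obeys the tail bound of Lemma~\ref{lem:tail} in every direction. Also $\|w_k''\|\le\sum_{j\le k}\|e_j\|$.

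\medskip\noindent\textbf{Step 2: the effect is negligible.}
Put $\eta=(\delta/T)^{10}$ and $\Pi=\sum_j\pi_j(w_{j-2}',c/4)$. Fubini's theorem, a union bound and Lemma~\ref{lem:tail} with $x=c/(4R)$ give
\[
\E\Pi\le8T\exp\{-c/(1024R^2)\}\le\eta^2
\]
for large $C_1$. Hence $\PP(\Pi>\eta)\le\eta$.

On the event $\Pi\le\eta$, we claim that $\|w_k''\|\le1$ for all $k$. Suppose this holds for all earlier indices. Since $R\le c/4$, we have $\pi_j(w_{j-2},c/2)\le\pi_j(w'_{j-2},c/4)$ for $j\le k$. Thus $\|w_k''\|\le T^2\eta\le1$, which proves the claim. The same comparison shows that
\begin{equation}\label{eq:small}
\E\sum_j\pi_j(w_{j-2},c/2)\le2T\eta,\qquad\|\E w_k\|=\|\E w_k''\|\le2T^3\eta .
\end{equation}

\medskip\noindent\textbf{Step 3: conclusion.}
Apply Lemma~\ref{lem:tail} to each $w_k'$ with $x=16\sqrt{c\Lambda}$, which is at most $6c/R$ for large $C_1$. Together with \eqref{eq:trunc} and Step 2, this gives $\max_t|\beta^\top S_t|\le x+1+R\le C_2R\Lambda$, except with probability $4Te^{-4\Lambda}+\eta+\delta/4\le\delta$.

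By \eqref{eq:small}, the density of two adjacent segments differs from \eqref{eq:dens} by at most $2T^2\eta$ in $L^1(\PP_0)$. By (F3), each of the last two terms of \eqref{eq:dens} is at most $(R/c)\max_k\|\E w_k\|$ in absolute value. The $L^1$ distance from the uniform density is therefore at most $3T^3\eta\le\delta$. \qed

\section{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:als}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We combine the classical orthogonal strategy with the guessing argument used for oblivious lower bounds \citep{bjss,krr}. Fix points $p_1,p_2,\ldots\in\R^2$. Within segment $j$, let $v_t$ be a unit vector orthogonal to $p_j+U$, where $U$ is the signed sum so far in that segment. This input has memory $L$. At the end of a full segment, $\|p_j+U\|^2=\|p_j\|^2+L$. If the segment starts at $S$, it follows that
\begin{equation}\label{eq:gain}
\|S+U\|^2-\|S\|^2=L+2\ip{S-p_j}U .
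\end{equation}
Taking $p_1=0$ proves the first claim.

For the second, put $r=\sqrt{kL}/2$. The disc of radius $r$ has an $L/(8r)$-net with at most $(1+4k)^2\le(5k)^2$ points. Draw the $p_j$ independently and uniformly from this net. Call $p_j$ accurate if it is the net point nearest to $S_{(j-1)L}$, with ties broken in a fixed order. Given the past, this has probability at least $(5k)^{-2}$.

Suppose the path stays in the disc. Then $\|U\|\le2r$, and by \eqref{eq:gain} each accurate segment raises the squared norm by at least $L/2$. So $k$ consecutive accurate segments would give a squared norm of at least $kL/2>r^2$, a contradiction. There are at least $(5k)^{2k}$ disjoint runs of $k$ full segments. The probability that none is entirely accurate is at most $e^{-1}$. Some fixed choice of the $p_j$ does at least as well as the random one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:als}]
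Put $\lambda=1/(8c)$, $P_t=\sum_{k\le t}s_k$ and $Q_t=\sum_{k\le t}s_{k-1}s_k$, so that $S_t=(P_t,\lambda Q_t)^\top/2$. On the event of no failure, $|\lambda Q_t|\le2c$ for $t<T$, and the compensator of $Q_T$ is
\[
-\frac1{4c}\sum_{t=1}^{T-1}(s_tP_t+\lambda^2Q_t)\le-\frac{T-1}{16c}.
\]
Here we used $\sum_{t<T}s_tP_t=(P_{T-1}^2+T-1)/2$ and $|\lambda^2Q_t|\le1/4$. On the same event $Q_T\ge-16c^2-1$. So the martingale part of $Q$, stopped at failure, ends at or above $(T-1)/(16c)-16c^2-1$. Its variance is at most $T$, and Chebyshev's inequality completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:design}}

Condition on the base draw. By Assumptions~\ref{as:carry}--\ref{as:lag}, the input $v_t$ has memory $L$. The estimator $\hat\tau_t$ is a function of $s_{t-m},\dots,s_t$. Under $\PP_0$ each unit's treatments are independent fair coins, so $\E_0\hat\tau_t=\tau_t$. Theorem~\ref{thm:exact}(a) then gives $\E\hat\tau_t=\tau_t$.

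Expand $\hat\tau_t-\tau_t$ as a multilinear polynomial in these signs. It has no constant term. Grouping the monomials by their largest index gives
\begin{equation}\label{eq:err}
n(\hat\tau-\bar\tau)=\sum_{t=1}^Ts_tg_t
\end{equation}
for a sequence $g$ with memory $L$. Under the bound on the imbalance, $\hat\theta_t=hs_tv_t$. By orthogonality of martingale differences,
\[
\sum_t\E_0(g_t-h\beta^\top v_t)^2=n^2\E_0(\hat\tau-\bar\tau-\beta^\top\hat\theta)^2 .
\]
Apply Theorem~\ref{thm:exact}(c) with coefficient $h\beta$ and average over the base draw. With independent fair signs, $(s_tA_t)_t$ has the law of the base design, and $\hat\tau-\beta^\top\hat\theta$ has mean $\bar\tau$. This proves \eqref{eq:oracle}. \qed

\section{Proof of Theorem \ref{thm:wald}}

The tuning gives $c\to\infty$, $c=o(T)$ and $b\kappa\to0$. The $g_t$ in \eqref{eq:err} are uniformly bounded, so $V_*\asymp T$.

\medskip\noindent\textbf{Step 1: normal limits.}
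Let $\beta_*$ attain $V_*$. Use \eqref{eq:back} with $k=J$, terminal vector $0$, and the sequence $g_t-h\beta_*^\top v_t$. By \eqref{eq:rep},
\[
n(\hat\tau-\bar\tau)=\sum_j\zeta_j+h\beta_*^\top S_T .
\]
The last term is $O_P(\sqrt c)=o_P(\sqrt T)$ by Theorem~\ref{thm:exact}(c). Lemma~\ref{lem:energy} gives $(1-\kappa)\sum x_j+\sum y_j\le V_*$ and $\|\phi_j\|^2\le V_*/(4c)$. In particular, $\max_j|F_j|\le\omega_T$ for a deterministic $\omega_T=o(\sqrt T)$.

Let $D_j=F_j-\nu_j$, a martingale difference for $(\G_j)$. Then
\[
\zeta_j-D_j=(\tilde F_j-F_j)+(\nu_j-\E[\nu_j\mid\G_{j-2}]).
\]
Each bracket is a martingale difference sequence. By \eqref{eq:guard} and \eqref{eq:nu}, each has total variance $o(T)$.

We next evaluate $\sum_j\E[D_j^2\mid\G_{j-1}]=\sum_j\E[F_j^2\mid\G_{j-1}]-\sum_j\nu_j^2$. The last sum is $o_P(T)$ by \eqref{eq:nu}. Replacing $\G_{j-1}$ by $\G_{j-2}$ in the other changes it by a martingale with variance at most $\omega_T^2\sum x_j=o(T^2)$. Finally, $|\E[F_j^2\mid\G_{j-2}]-x_j|\le\kappa x_j$ by (F3) and \eqref{eq:lin}. The predictable variance is thus $\sum x_j+o_P(T)$.

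A martingale array whose increments vanish uniformly and whose predictable variance tends in probability to a constant $\sigma^2$ converges to $N(0,\sigma^2)$ \citep[Corollary~3.1]{hh}. Since $\limsup\sum x_j/V_*\le1$, every subsequence has a further subsequence along which
\begin{equation}\label{eq:clt}
n(\hat\tau-\bar\tau)/\sqrt{V_*}\xrightarrow{d}N(0,\sigma^2)\quad\text{for some }\sigma\in[0,1].
\end{equation}

\medskip\noindent\textbf{Step 2: the variance estimator.}
Let $Q_k=\sum_{t\in\mathcal T_k}(\hat\tau_t-\tau_t,\hat\theta_t^\top)^\top$ and $E_k(\beta)=(1,-\beta^\top)Q_k$. Under $\PP_0$ the summands are bounded, have mean zero and are $L$-dependent. Hence $\E_0\|Q_k\|^4=O(b^2)$, and $\sum_k\E_0E_k(\beta)^2=V(\beta)+O(T/b)$ uniformly on $\mathcal K$.

Let $\mathcal H_k=\G_j$, where segment $j$ contains the last period of $\mathcal T_k$, and let $\mathcal H_k$ be trivial for $k\le0$. Once $b\ge2L$, the vector $Q_k$ depends only on signs drawn after $\mathcal H_{k-2}$. By (F2) and \eqref{eq:lin}, their conditional density lies between $(1-\kappa)^{2b+1}$ and $(1+\kappa)^{2b+1}$, so it is $1+o(1)$. Uniformly in $k$, therefore,
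\[
\E[Q_kQ_k^\top\mid\mathcal H_{k-2}]=\E_0Q_kQ_k^\top+o(b),\qquad\E\|Q_k\|^4=O(b^2).
\]
Treating odd and even $k$ as separate martingales bounds the fluctuation of $\sum_kQ_kQ_k^\top$ about these conditional means by $O_P(\sqrt{Tb})$. Thus
\begin{equation}\label{eq:lln}
\sup_{\beta\in\mathcal K}\Bigl|\sum_kE_k(\beta)^2-V(\beta)\Bigr|=o_P(T).
\end{equation}

The criterion defining $\hat V$ is $\sum_k\{E_k(\beta)+f_k(a)\}^2$, where $f_k(a)=\sum_{t\in\mathcal T_k}(\tau_t-a)$. The vectors $f(a)$ lie in a deterministic subspace of dimension at most two. For a deterministic unit vector $f$, each coordinate of $\sum_kf_kQ_k$ can be written as in \eqref{eq:err}, with $\PP_0$-variance $O(b)$. By Theorem~\ref{thm:exact}(c) with $\beta=0$, it is $O_P(\sqrt b)$. So the projection of $(E_k(\beta))_k$ on the subspace has squared norm $O_P(b)$, uniformly on $\mathcal K$. The criterion is therefore at least $\sum_kE_k(\beta)^2-O_P(b)$, uniformly in $a$ and $\beta$.

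With \eqref{eq:lln}, this gives $\hat V\ge V_*-o_P(T)$, and \eqref{eq:clt} then gives the coverage statement. If $\tau_t$ is constant, choosing $a=\bar\tau$ and $\beta=\beta_*$ gives the matching upper bound on $\hat V$. \qed

\end{document}
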